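\documentclass{article}

\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\algdisj}{\mathsf{Alg}_{\mathsf{disj}}}
\newcommand{\algosco}{\mathsf{Alg}_{\mathsf{osco}}}
\newcommand{\prob}[1]{\textsc{#1}}

\title{Hardness of Online Sleeping Combinatorial Optimization\\ with Loss on a Single Element}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{KLP} that minimizing per-action
regret in online sleeping combinatorial optimization is at least as hard as
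online agnostic learning of disjunctions. Our reduction puts all the loss on
one element. Per-action regret then \emph{equals} classification regret on a
subcube, and the theorem follows by summing over at most $n+1$ subcubes. The
original theorem has two structural hypotheses, heaviness and richness, and the
new proof needs only richness. With the Sauer--Shelah lemma, the same proof
gives a non-uniform reduction for every problem with exponentially many
actions.
\end{abstract}

\section{Introduction}

In online combinatorial optimization, a learner picks a feasible subset of a
ground set in every round, such as a path in a graph, and pays for each element
it uses. In the \emph{sleeping} variant, an adversary first declares some
elements unusable for the round. The learner's \emph{per-action regret} against
a feasible set is its excess loss over the rounds in which that set was usable.

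\citet{KWA} asked whether this regret can be kept small efficiently for
shortest paths. \citet{KLP} showed that an algorithm doing so would learn
disjunctions in the online agnostic model, and hence PAC learn DNF expressions.
Their main theorem covers every problem having instances that are \emph{rich}
(certain sets of size $n+1$ are feasible) and \emph{heavy} (no feasible set has
fewer than $n+1$ of the elements involved).

In this paper we give a simpler proof, which also dispenses with heaviness
(Section~\ref{section:general}). The original reduction spreads loss over all
elements, so that an action of size $n+1$ costs $1$ when its prediction is
wrong and $0$ when it is right. The cost of an action then depends on its size,
which the proof has to control. But regret involves only \emph{differences} of
losses, and one element is enough to get the differences right. This turns the
analysis into an identity that holds whatever action the learner plays.
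Figure~\ref{figure:comparison} lists the steps that are saved.

Since the proof asks nothing of the learner's actions, it applies much more
widely. \citet{KLP} close by predicting that nearly all natural problems with
exponentially many solutions are hard in the sleeping setting.
Section~\ref{section:instances} confirms this for non-uniform reductions.

\subsection{Related Work}

\paragraph{Online Sleeping Optimization.}
The closest work is \citet{KLP}, whose proof of the theorem is the only one we
know of. We keep two of its ideas: the encoding of an example as a set of
sleeping elements, and the splitting of a disjunction by its first true
literal, which underlies their list of comparator actions. Their reduction in
turn builds on that of \citet{KS} for ranking regret with sleeping experts,
which \citet{EWLK} later extended to instances with one zero-loss action per
round. Competing with a piecewise predictor by adding up the regrets against
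one specialist per piece is a standard device; see \citet{FSSW}. Our
contribution is the single-element loss and the exact analysis it permits. Up
to exchanging the two labels, this loss is that of \citet{KLP} with a term
common to all elements removed.

\paragraph{Online Combinatorial Optimization.}
Without sleeping elements, an efficient offline optimizer yields an efficient
no-regret algorithm \citep{KV}. In that setting, \citet{FMJRF} prove regret
lower bounds for arbitrary decision sets by supporting the losses on a
shattered set given by the Sauer--Shelah lemma. We use the lemma in the same
way in Section~\ref{section:instances}, for a computational lower bound. It
plays no part in the main proof.

\begin{figure}[ht]
\centering
\small
\begin{tabular}{l||p{17em}|p{14em}}
 & {\bf \citet{KLP}} & {\bf This paper} \\
\hline\hline
Hypotheses & Heaviness and richness & Richness \\
\hline
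Losses & $y_t-\frac{n(1-y_t)}{n+1}$ on one element and $\frac{1-y_t}{n+1}$ on
the others & $\pm1$ on one element \\
\hline
Learner's loss & Lower bound in two cases, by heaviness &
Identity~\eqref{eq:subcube} \\
\hline
Comparator's loss & Equality case of that bound, by counting elements &
The same identity \\
\hline
Comparator actions & Explicit list, with proofs that just one is awake and
that it has the right label & One for each cell of a partition into subcubes \\
\hline
\end{tabular}
\caption{\label{figure:comparison}\small The two proofs. Both lose a factor of
at most $n+1$ in the regret, and both use signed losses in $[-1,1]$.}
\end{figure}

\section{Preliminaries}

We use the model of \citet{KLP}. An \emph{instance} consists of a ground set
$U$ of $d$ elements and a family $\D$ of subsets of $U$, called \emph{actions}.
A \emph{problem} is a family of instances. Round $t$ opens with the adversary
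announcing a set $S_t\subseteq U$ of sleeping elements. An action is
\emph{awake} if it avoids $S_t$, and a round with no awake action is skipped.
The learner picks an awake action $V_t$ while the adversary picks a loss
function $\ell_t:U\to[-1,1]$, which is then revealed. Writing
$\ell_t(V)=\sum_{e\in V}\ell_t(e)$, the per-action regret against $V\in\D$ is
\[
\Regret^{\mathsf{osco}}_T(V)\ :=\
\sum_{t\le T:\ V\cap S_t=\emptyset}\bigl(\ell_t(V_t)-\ell_t(V)\bigr).
\]
An algorithm has regret at most $R$ if this quantity is at most $R$ for every
adversary and every $V\in\D$. For randomized algorithms, regret bounds here and
below are in expectation.

\section{Online Agnostic Learning of Disjunctions}

In round $t$ of this problem the learner sees $\x_t\in\{0,1\}^n$ and predicts a
bit $\widehat y_t$, while the adversary picks a label $y_t\in\{0,1\}$, which is
then revealed. The regret against $\phi:\{0,1\}^n\to\{0,1\}$ is
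\[
\Regret^{\mathsf{disj}}_T(\phi)\ :=\
\sum_{t=1}^T\bigl(\ind[\widehat y_t\ne y_t]-\ind[\phi(\x_t)\ne y_t]\bigr).
\]
The learner must keep this small for every \emph{disjunction}, that is, every
OR of at most $n$ literals $x(i)$ or $\overline{x(i)}$. The empty disjunction
is the constant $0$. A polynomial-time learner with regret
$\poly(n)\,T^{1-\delta}$, for a constant $\delta>0$, would PAC learn DNF
expressions in polynomial time \citep{KSS,KKM,KS}. This explains the interest
of the theorem, but is not used in its proof.

A pattern $s\in\{0,1,\star\}^n$ defines the \emph{subcube}
\[
C_s\ :=\ \{\x\in\{0,1\}^n : x(i)=s_i \text{ whenever } s_i\ne\star\}.
\]

\section{General Hardness Result}
\label{section:general}

\begin{definition}
An instance with $d\le\poly(n)$ is \textbf{rich with parameter $n$} if $3n+2$
distinct elements of $U$ are labeled $0$, $1$ and $(i,0),(i,1),(i,\star)$ for
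$1\le i\le n$, in such a way that
\[
V(s,b)\ :=\ \{(1,s_1),\dots,(n,s_n),\,b\}
\]
is an action for all $s\in\{0,1,\star\}^n$ and $b\in\{0,1\}$.
\end{definition}

The \emph{hard instances} of \citet{KLP} are the rich instances in which, in
addition, every action contains at least $n+1$ labeled elements. So
Theorem~\ref{thm:main} below contains their Theorem~1. As in their reduction,
we take the labeled instance for each $n$ to be available to the learner.

The idea is to read the action $V(s,b)$ as the rule ``on the subcube $C_s$,
predict $b$''. Using the element $1$ means predicting $1$, and we charge that
element the extra cost of predicting $1$ rather than $0$.

\begin{algorithm}[ht]
\caption{\textsc{The disjunction learner $\algdisj$}\label{algorithm:learner}}
\begin{algorithmic}[1]
\STATE Start $\algosco$ on a rich instance with parameter $n$.
\FOR{$t=1,2,\dots,T$}
\STATE On input $\x_t$, announce $S_t=\{(i,1-x_t(i)) : 1\le i\le n\}$ to
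$\algosco$ and get its action $V_t$.
\STATE Predict $\widehat y_t=\ind[1\in V_t]$ and observe $y_t$.
\STATE Give $\algosco$ the losses $\ell_t(1)=1-2y_t$ and $\ell_t(e)=0$ for all
$e\ne1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let an online sleeping combinatorial optimization problem have a rich instance
with parameter $n$ for every $n\ge1$. If it admits an algorithm $\algosco$ with
running time $\poly(T,d)$ and per-action regret at most
$R=\poly(d)\,T^{1-\delta}$, where $\delta\in(0,1)$, then disjunctions on $n$
variables have an online agnostic learner with running time $\poly(T,n)$ and
regret at most $(n+1)R=\poly(n)\,T^{1-\delta}$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{algorithm:learner}. By the choice of $S_t$, the action
$V(s,b)$ is awake exactly when $\x_t\in C_s$. In particular some action is
always awake, so $V_t$ is defined. The running time is $\poly(T,n)$ because
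$d\le\poly(n)$.

Any two bits $a,y$ satisfy $\ind[a\ne y]=y+(1-2y)a$. Hence, for all $s$ and
$b$,
\begin{equation}
\label{eq:subcube}
\sum_{t:\ \x_t\in C_s}\bigl(\ind[\widehat y_t\ne y_t]-\ind[b\ne y_t]\bigr)
\ =\ \sum_{t:\ \x_t\in C_s}(1-2y_t)(\widehat y_t-b)
\ =\ \Regret^{\mathsf{osco}}_T\bigl(V(s,b)\bigr).
\end{equation}

Given a disjunction $\phi$, group the points of $\{0,1\}^n$ by the first
literal of $\phi$ that they satisfy, with one more group for the points that
satisfy none. This partitions $\{0,1\}^n$ into at most $n+1$ subcubes, and
$\phi$ is constant on each. Sum \eqref{eq:subcube} over these subcubes, taking
$b$ to be the value of $\phi$ on each. The left sides add up to
$\Regret^{\mathsf{disj}}_T(\phi)$, and each right side is at most $R$ (in
expectation, if $\algosco$ is randomized).
\end{proof}

Identity~\eqref{eq:subcube} holds in every run, so high-probability bounds also
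transfer, by a union bound over at most $n+1$ actions. The pair $(S_t,\ell_t)$
is a fixed function of $(\x_t,y_t)$. Thus i.i.d.\ examples give i.i.d.\
availabilities and losses, and the hardness holds for a stochastic adversary,
as in \citet{KLP}.

\subsection{Policy Regret and Ranking Regret}

Ranking regret compares the learner with an ordering of $\D$ that plays its
first awake action in each round. Put the actions used for $\phi$ in the proof
at the top of the ordering. Their subcubes partition $\{0,1\}^n$, so exactly
one of them is awake in each round. By \eqref{eq:subcube}, the regret against
this ordering equals $\Regret^{\mathsf{disj}}_T(\phi)$. Theorem~\ref{thm:main}
therefore holds for ranking regret, without the factor $n+1$. It also holds for
policy regret, since an ordering is a particular policy.

\section{Hard Instances for Specific Problems}
\label{section:instances}

\subsection{The Six Problems of Kale, Lee and P\'al}

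Split the labeled elements into the $n$ blocks $\{(i,0),(i,1),(i,\star)\}$ and
the block $\{0,1\}$. Richness says that choosing one element from each block
always gives an action. This is all that now has to be checked for the
instances of \citet{KLP}, which we recall.
\begin{itemize}
\item \prob{Shortest Path} and \prob{Minimum Spanning Tree}: the blocks are
bundles of parallel edges, joined in series from source to sink.
\item \prob{$k$-Subsets}: $U$ is the union of the blocks, and $k=n+1$.
\item \prob{Bipartite Matching}: the blocks are vertex-disjoint stars, and the
actions are the maximal matchings.
\item \prob{$k$-Truncated Permutations}: the same stars are placed in the
complete bipartite graph between their $k=n+1$ centers and their $3n+2$ leaves.
\item \prob{Minimum Cut}: the blocks are internally disjoint paths from source
to sink.
\end{itemize}

\subsection{Problems with Exponentially Many Actions}

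The family $\D$ \emph{shatters} $K\subseteq U$ if every subset of $K$ equals
$V\cap K$ for some $V\in\D$. The Sauer--Shelah lemma \citep{Sauer,Shelah}
states that if $\D$ shatters no set of size $k+1$, then
$|\D|\le\sum_{j=0}^{k}\binom dj$. This sum is at most $(d+1)^k$.

\begin{corollary}
\label{cor:large}
Suppose that for every $m$ a problem has an instance with at least $2^m$
actions, whose ground set and description have size $\poly(m)$. If it admits an
algorithm $\algosco$ as in Theorem~\ref{thm:main}, then the conclusion of that
theorem holds for a learner given $\poly(n)$ bits of advice depending only on
$n$.
\end{corollary}

\begin{proof}
Take the instance for $m=\max(n^2,m_0)$, where $m_0$ is a constant. We have
$2n\log_2(d+1)=O(\sqrt m\log m)$, which is less than $m$ if $m_0$ is large
enough. So $|\D|>(d+1)^{2n}$, and $\D$ shatters a set $K$ of $2n+1$ elements.
Label them $1$ and $(i,0),(i,1)$ for $1\le i\le n$. The advice is the instance
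together with this labeling.

Redefine $V(s,b)$ to be any action whose intersection with $K$ consists of the
elements $(i,s_i)$ with $s_i\ne\star$, together with the element $1$ if $b=1$.
In Algorithm~\ref{algorithm:learner}, elements outside $K$ never sleep and have
loss zero. So $V(s,b)$ is still awake exactly when $\x_t\in C_s$, and its loss
is still $(1-2y_t)b$. The proof of Theorem~\ref{thm:main} uses nothing else
about it.
\end{proof}

\section{Conclusion}

When only one element carries loss, per-action regret is classification regret
on a subcube. The theorem of \citet{KLP} follows because a disjunction is
constant on the cells of a partition into at most $n+1$ subcubes. The advice in
Corollary~\ref{cor:large} can be dropped whenever the instance and a shattered
set can be found efficiently. Finding the set promised by the Sauer--Shelah
lemma is a search problem studied by \citet{KKMP}, and we do not know whether
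the corollary holds without advice in general.

\end{document}
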